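\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bd}{\partial\mathcal{F}}
\newcommand{\inn}{\mathcal{E}\setminus\partial\mathcal{F}}
\newcommand{\TV}{\mathrm{TV}}

\title{How Far is Network Lasso from Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The network Lasso recovers a clustered graph signal from noisy samples if the sampling set
resolves the clusters, a flow condition with constants $K>0$ and $L>1$. The known guarantee
bounds the total variation of the error by $K(L+3)/(L-1)$ times the $\ell_1$-norm of the noise.
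We determine how far this factor can be lowered by any method. The optimum is
$\gamma(L)K/(L-1)$, where $\gamma(L)$ is the value of a variational problem on the unit interval.
We prove that $2/\ln2<\gamma(L)\le3$ for all $L$, and that $\gamma(L)$ tends to
$2/\ln2=2.885\ldots$ as $L\to1$ and to $2(e^2-1)/(e^2-3)=2.911\ldots$ as $L\to\infty$.
The lower bounds come from weighted Boolean lattices. A polynomial-time method attains the optimum
exactly, for every $L$. For the network Lasso the corresponding constant is exactly $4$, even if
its tuning parameter is chosen with knowledge of the true signal.
\end{abstract}

\section{Introduction}

The labels of a networked dataset can be viewed as a signal on a weighted graph. If this signal is
constant on clusters, a few noisy labels may suffice to infer the others. The network Lasso
(nLasso) \cite{Hallac} does so by fitting the observed labels while penalizing total variation (TV).

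Jung, Tran and Mara \cite{JTM} analyzed nLasso with the absolute loss. They call a sampling set
resolving, with constants $K$ and $L$, if the sampled nodes can drive $L$ times the weight of each
boundary edge through that edge while supplying or absorbing at most $K$ units of flow each.
Their argument bounds the TV of the recovery error by
\begin{equation}\label{eq:old}
K\Big(1+\frac4{L-1}\Big)=(L+3)\,\frac K{L-1}
\end{equation}
times the $\ell_1$-norm of the noise.\footnote{The factor is printed as $K+4/(L-1)$ in
\cite[Thm.~3]{JTM} and in \cite{MJ}. The form \eqref{eq:old} is the scalar case of
\cite[Thm.~2]{TBJ} and \cite[Thm.~2]{JT}. By Theorem~\ref{thm:lasso} below, the earlier form fails
for $K>1$.} This leaves open whether a better analysis, a better tuning or a different method
would give more.

We answer all three questions. The factor \eqref{eq:old} is sharp for the tuning used in
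\cite{JTM}. A different tuning replaces $L+3$ by $4$, and no tuning goes below $4$. Our main result
concerns arbitrary recovery methods. It characterizes the best possible replacement $\gamma(L)$
for $L+3$, confines it to the interval $(2/\ln2,3]$, evaluates it in both limits of $L$, and shows
that linear programming attains it.

The closest earlier results are the upper bounds in \cite{JTM,MJ,TBJ,JT}. We know of no earlier
improvement of \eqref{eq:old}, and of no earlier lower bound on this factor. Related flow
conditions have been used for noiseless samples \cite{JH,JHM} and for random noise \cite{JV}.
Optimality has been studied for other models, such as fully observed signals in Gaussian noise
\cite{HR} and signals with a small Laplacian quadratic form \cite{FLV}.

We borrow three ideas. Decomposition into level sets is standard for TV with an $\ell_1$ loss
\cite{CE}. Our linear program uses the dual of the local polytope relaxation for graphical models
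\cite{WJ,Werner}. Finally, turning a fractional solution into a gadget whose intended solutions
are coordinate functions (``dictators'') is a technique from hardness of approximation
\cite{Rag,MNRS}. Our use of it involves no complexity assumption.

\textbf{Outline.} Section~\ref{sec:setup} defines the optimal constant and Section~\ref{sec:main}
states the results. Section~\ref{sec:ex} constructs the graphs behind the lower bounds.
Section~\ref{sec:proofs} completes the proofs.

\textbf{Notation.} Throughout, $K>0$, $L>1$ and $\ell:=L-1$. We write $\mathbf 1\{\cdot\}$ for an
indicator, and set
\[
\gamma_1:=\frac2{\ln2},\qquad \gamma_\infty:=\frac{2(e^2-1)}{e^2-3}.
\]

\section{Problem Formulation}\label{sec:setup}

A data graph $\G=(\V,\E,\mathbf W)$ is a finite undirected graph with edge weights $W_{i,j}>0$.
A sampling set is a nonempty subset $\M\subseteq\V$.

\subsection{Graph Signals}

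For a graph signal $z:\V\to\mathbb R$ and an edge set $\mathcal S\subseteq\E$, let
\[
\|z\|_{\mathcal S}:=\sum_{\{i,j\}\in\mathcal S}W_{i,j}|z[i]-z[j]|,\qquad
\|z\|_{\TV}:=\|z\|_{\E},\qquad \|z\|_{\M}:=\sum_{i\in\M}|z[i]|.
\]
The boundary $\bd$ of a partition $\F$ of $\V$ into clusters consists of the edges between
different clusters.

\begin{definition}[\cite{JTM,MJ}]\label{def:res}
The set $\M$ resolves $\F$ with constants $K,L$ if, for every orientation of $\bd$, there is a flow
with the following properties. It carries $LW_{i,j}$ along each oriented boundary edge. Its net
value on any other edge is at most $W_{i,j}$ in magnitude. Its net outflow is at most $K$ in
magnitude at each sampled node, and is zero at all other nodes.
\end{definition}

We call a signal \emph{resolved} if it is constant on the clusters of some partition that $\M$
resolves with constants $K,L$. Definition~\ref{def:res} is equivalent to the network compatibility
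condition of \cite{JTM} (see Lemma~\ref{lem:ncc}), so our results hold under either hypothesis.

\subsection{Recovery Methods}

We observe $y[i]=x[i]+\varepsilon[i]$ for $i\in\M$, where $x$ is resolved and the noise
$\varepsilon$ is arbitrary. The nLasso returns
\begin{equation}\label{eq:lasso}
\hat x\in\operatorname*{arg\,min}_{z}\ \|z-y\|_{\M}+\lambda\|z\|_{\TV}.
\end{equation}
A general recovery method is any map $y\mapsto\hat x$. It may depend on $\G,\M,K,L$, but it is not
told the partition. We call $\gamma\ge0$ \emph{achievable} for $L$ if, for all $\G$, $\M$ and $K$,
some method satisfies
\begin{equation}\label{eq:goal}
\|\hat x-x\|_{\TV}\le\gamma\,\frac K{L-1}\,\|\varepsilon\|_{\M}
\qquad\text{for all resolved $x$ and all $\varepsilon$.}
\end{equation}
The \emph{optimal constant} $\gamma(L)$ is the infimum of the achievable values.

\section{How Far is Network Lasso from Optimal?}\label{sec:main}

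We begin with the size of the optimal constant. For $0<q\le1/2$, let
\begin{equation}\label{eq:rho}
\rho(q):=q^{\theta-1}(L+3-4q)^{\theta(L+2)-1},\qquad\text{where }\theta:=\frac{L-1}{L+3}.
\end{equation}

\begin{theorem}\label{thm:value}
For every $L>1$,
\begin{equation}\label{eq:value}
\frac2{\ln2}\;<\;\underline\gamma(L):=
\frac{\int_0^{1/2}\big(L-1+8q(1-q)\big)\rho(q)\,dq}{2(L+1)\int_0^{1/2}q\,\rho(q)\,dq}
\;\le\;\gamma(L)\;\le\;3.
\end{equation}
Moreover,
\[
\lim_{L\to1}\gamma(L)=\frac2{\ln2},\qquad
\lim_{L\to\infty}\gamma(L)=\frac{2(e^2-1)}{e^2-3}.
\]
\end{theorem}

The usual comparison of two signals cannot give this result. Indeed, let $z$ be the difference of
two resolved signals. For each of their partitions, Lemma~\ref{lem:ncc}(b) gives
$(L+1)\|z\|_{\bd}\le K\|z\|_{\M}+\|z\|_{\TV}$. Adding the two inequalities yields
$\ell\|z\|_{\TV}\le2K\|z\|_{\M}$. A pair of signals therefore never certifies more than
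$\gamma(L)\ge2$, and the standard radius--diameter argument of optimal recovery \cite{MR} gives
only $\gamma(L)\le4$.

Theorem~\ref{thm:value} rests on an exact description of $\gamma(L)$ in which no graph appears.
Given functions $a,b,\phi$ on $[0,1]$ and points $q\le p$, we always write $\delta:=p-q$ and
$d:=\phi(p)-\phi(q)$, and we set
\begin{align*}
R(q,p)&:=\delta|1-d|+(1-\delta)|d|,\\
\Psi(q,p)&:=L\delta\big(a(p)+b(q)\big)-q|a(p)-a(q)|-(1-p)|b(p)-b(q)|.
\end{align*}

\begin{definition}\label{def:profile}
A profile of value $\gamma$ consists of functions $a,b:[0,1]\to[0,\infty)$ and
$\phi:[0,1]\to\mathbb R$ such that
\begin{align}
p\,a(p)+(1-p)\,b(p)&\le\gamma\min\{p,1-p\}&&\text{for }0\le p\le1,\label{eq:P1}\\
\ell R(q,p)&\le\Psi(q,p)&&\text{for }0\le q<p\le1.\label{eq:P2}
\end{align}
\end{definition}

To interpret this, think of a random binary signal and a node at which it equals $1$ with
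probability $p$. Then $\phi(p)$ is the estimate at that node. The numbers $a(p)$ and $b(p)$ are
prices for flow at the node when its value is $1$ or $0$, respectively. Condition \eqref{eq:P2}
charges the expected error on an edge to the flow, and \eqref{eq:P1} charges the flow to the
expected noise.

The optimal method works on one level set of the data at a time. Consider binary labels
$y\in\{0,1\}^{\M}$. We use variables $c\ge0$, $z[i]$, $\nu_i$, $g_i(s)\ge0$ and $\mu_{ij}(s)$, where
$i\in\V$, $j$ is a neighbour of $i$, and $s\in\{0,1\}$. Put
$\Theta_i(s):=K\big(g_i(s)-c|s-y[i]|\big)$ for $i\in\M$, put $\Theta_i(s):=0$ otherwise, and let
\[
\Theta_{ij}(s,t):=\ell\,\big|z[i]-z[j]-s+t\big|+
\begin{cases}|g_i(s)-g_j(t)|&\text{if }s=t,\\ -L\big(g_i(s)+g_j(t)\big)&\text{if }s\ne t.\end{cases}
\]
We minimize $c$ subject to
\begin{equation}\label{eq:LP}
W_{i,j}\Theta_{ij}(s,t)\le\mu_{ij}(s)+\mu_{ji}(t),\qquad
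\Theta_i(s)+\sum_{j:\{i,j\}\in\E}\mu_{ij}(s)\le\nu_i,\qquad
\sum_{i\in\V}\nu_i\le0,
\end{equation}
for all edges, all nodes and all $s,t\in\{0,1\}$. After expanding the absolute values, this is a
linear program with $O(|\V|+|\E|)$ variables and constraints. Algorithm~\ref{alg} solves fewer than
$|\M|$ such programs, so it runs in polynomial time on rational inputs.

\begin{algorithm}[ht]
\caption{Optimal recovery of resolved signals}\label{alg}
\begin{algorithmic}[1]
\Statex \textbf{Input:} data graph $\G$, sampling set $\M$, constants $K,L$, labels $y$
\State let $\tau_1<\dots<\tau_S$ be the distinct values of $y$
\State for each $k<S$, minimize $c$ subject to \eqref{eq:LP} with labels
$\mathbf 1\{y[i]>\tau_k\}$, and call the resulting signal $z_k$
\Statex \textbf{Output:} $\hat x:=\tau_1+\sum_{k<S}(\tau_{k+1}-\tau_k)z_k$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:exact}
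For every $L>1$, the constant $\gamma(L)$ is the least value of a profile.
Algorithm~\ref{alg} satisfies \eqref{eq:goal} with $\gamma=\gamma(L)$ for all $\G$, $\M$ and $K$.
No smaller constant is achievable, even by randomized methods whose error is measured in
expectation.
\end{theorem}

Algorithm~\ref{alg} needs neither a profile nor the number $\gamma(L)$. Our last result gives the
corresponding constant for nLasso.

\begin{theorem}\label{thm:lasso}
Fix $K>0$ and $L>1$.
\begin{enumerate}
\item[(a)] If $0<\lambda\le(L+1)/(2K)$ and $x$ is resolved, every solution of \eqref{eq:lasso} obeys
\begin{equation}\label{eq:lassobound}
\|\hat x-x\|_{\TV}\le\frac{2K+(L+1)/\lambda}{L-1}\,\|\varepsilon\|_{\M}.
\end{equation}
For each such $\lambda$, equality occurs in an instance with $\|\varepsilon\|_{\M}=1$.
\item[(b)] For every $\gamma<4$ there is a single instance, with resolved $x$ and
$\|\varepsilon\|_{\M}=1$, in which every solution of \eqref{eq:lasso}, for every $\lambda>0$, has
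$\|\hat x-x\|_{\TV}>\gamma K/(L-1)$.
\end{enumerate}
\end{theorem}

For $\lambda=1/K$, the factor in \eqref{eq:lassobound} is \eqref{eq:old}. For
$\lambda=(L+1)/(2K)$ it is $4K/(L-1)$. Thus, for every $L$, the worst-case guarantee of optimally
tuned nLasso exceeds the optimum by a factor between $4/3$ and $2\ln2=1.386\ldots$

\section{Examples}\label{sec:ex}

In this section, a \emph{leaf} is a sampled node attached to its parent by a single edge of weight
$K$. The true signal always has the same value at a leaf as at its parent.

\subsection{Chain Graph with Leaves}\label{sec:chain}

Take a chain $v_0,v,v_1$ with weights $W_{v,v_0}=w_0$ and $W_{v,v_1}=w_1$. Let $x[v_0]=x[v]=0$ and
$x[v_1]=1$. Attach $n$ correctly labelled leaves to each of $v_0$ and $v_1$, with $n$ large. The
only boundary edge is $\{v,v_1\}$. The signal is resolved if $Lw_1=w_0+\kappa$, where $\kappa$ is the
amount of flow that $v$ and its own leaves can supply.

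Minimizing \eqref{eq:lasso} over a leaf with label $s$ leaves the term
$\min\{1,\lambda K\}|z[i]-s|$ at its parent $i$. Hence, for any given $\Lambda$, if
$n>\max\{w_0,w_1\}\max\{\Lambda,1/K\}$, then all solutions for all $\lambda\le\Lambda$ have
$\hat x[v_0]=0$ and $\hat x[v_1]=1$.

\emph{Equality in \eqref{eq:lassobound}.} Sample $v$ and give it the wrong label $1$. Put
$w_1=(K+1/\lambda)/\ell$ and $w_0=w_1+1/\lambda$, so that $Lw_1=w_0+K$. As a function of $t=z[v]$,
the objective is $\lambda w_0(|t|+|1-t|)$. Thus $t=1$ gives a solution. Its error is
$w_0+w_1=(2K+(L+1)/\lambda)/\ell$.

\emph{One instance for all $\lambda$.} Now leave $v$ unsampled and give it two leaves, labelled $0$
and $1$. For small $\eta>0$, put $w_1=(2-\eta)K/\ell$ and $w_0=w_1-\eta K$, so that $Lw_1=w_0+2K$.
For $\lambda\le L/K$, the objective in $t=z[v]$ is
\[
\min\{1,\lambda K\}(|t|+|1-t|)+\lambda w_0|t|+\lambda w_1|1-t|.
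\]
Its unique minimizer is $t=1$. The error is at least $w_0+w_1$, which tends to $4K/\ell$ as
$\eta\to0$.

To cover $\lambda>L/K$, add $n$ isolated edges of weight $K/L$, each with two sampled endpoints
whose true values and labels are $0$ and $1$. The signal remains resolved. Values $s,t$ on such an
edge cost at least $1+(\lambda K/L-1)|s-t|$, while $s=t=0$ costs $1$. So for $\lambda>L/K$ every
solution has $s=t$. The error is then at least $nK/L$, which exceeds $4K/\ell$ for large $n$.

\subsection{Boolean Lattice}\label{sec:lattice}

Fix $n$ and write $p_k:=k/n$. Choose weights $w_{jk}\ge0$ for $0\le j<k\le n$ and positive integers
$n_0,\dots,n_n$, and put $\kappa_k:=Kn_k\binom nk$.

The unsampled nodes are the subsets of $\{1,\dots,n\}$. Nested sets $U'\subset U$ of sizes $j<k$ are
joined with weight $w_{jk}/\big(\binom nk\binom kj\big)$, so that all such pairs have total weight
$w_{jk}$. Edges of weight zero are omitted. Each set $U$ receives $n_{|U|}$ leaves, all with the
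label $y=\mathbf 1\{|U|>n/2\}$. The candidate signals are
\[
x_t[U]:=\mathbf 1\{t\in U\},\qquad t=1,\dots,n.
\]

Let $t$ be uniformly random. A leaf of a $k$-set is mislabelled with probability
$\min\{p_k,1-p_k\}$, so
\begin{equation}\label{eq:noise}
K\,\mathbb E\|y-x_t\|_{\M}=\sum_k\kappa_k\min\{p_k,1-p_k\}.
\end{equation}
For nested sets of sizes $j<k$, the difference $x_t[U]-x_t[U']$ equals $1$ with probability
$p_k-p_j$ and is $0$ otherwise. Given any signal $\hat x$, let $\phi(p_k)$ be its mean over the
$k$-sets. Jensen's inequality gives
\begin{equation}\label{eq:risk}
\mathbb E\|\hat x-x_t\|_{\TV}\ge\sum_{j<k}w_{jk}R(p_j,p_k).
\end{equation}
We show below that these graphs, with suitable weights, rule out every constant smaller than
$\gamma(L)$.

\section{Proofs}\label{sec:proofs}

Theorem~\ref{thm:exact} follows from a dichotomy. If there is no profile of value $\gamma$, Farkas'
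lemma supplies weights for which the Boolean lattice defeats every method. If there is one, the
minimax theorem makes \eqref{eq:LP} feasible with $c=\gamma$. Theorem~\ref{thm:value} then becomes a
problem about functions of one variable.

\subsection{The Network Compatibility Condition}

We need a dual form of Definition~\ref{def:res}. The implication (a)$\Rightarrow$(b) below is
\cite[Lemma~6]{JTM}, and (c)$\Rightarrow$(a) is a form of Gale's theorem \cite{Gale}.

\begin{lemma}\label{lem:ncc}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\M$ resolves $\F$ with constants $K,L$.
\item[(b)] $L\|z\|_{\bd}\le K\|z\|_{\M}+\|z\|_{\inn}$ for every signal $z$.
\item[(c)] $L\sum_{\{i,j\}\in\bd}W_{i,j}(g[i]+g[j])\le K\|g\|_{\M}+\|g\|_{\inn}$ for every signal
$g\ge0$.
\end{enumerate}
These properties are preserved when clusters are merged.
\end{lemma}

\begin{proof}
For (a)$\Rightarrow$(b), orient the boundary towards smaller values of $z$. Multiply the net
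outflow at $i$ by $z[i]$ and sum over $i$. The result is at most $K\|z\|_{\M}$. Regrouped by edges,
it is at least $L\|z\|_{\bd}-\|z\|_{\inn}$.

For (b)$\Rightarrow$(c), apply (b) to $g[i]\mathbf 1\{i\in\mathcal C\}$ and sum over the clusters
$\mathcal C$.

For (c)$\Rightarrow$(a), let $\beta[i]$ be the imbalance at $i$ created by the prescribed boundary
flow. The imbalances that can be cancelled by admissible supplies and intra-cluster flows form a
compact convex set with support function $z\mapsto K\|z\|_{\M}+\|z\|_{\inn}$. By (c) with $g=|z|$,
this function dominates $\sum_i\beta[i]z[i]$. Hence $\beta$ lies in the set.

Merging clusters can only decrease the left side of (c) and increase its right side.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

We first record some properties of profiles. By \eqref{eq:P1}, $a\le\gamma$ on $(0,1]$ and
$b\le\gamma$ on $[0,1)$. The values $a(0)$ and $b(1)$ occur only with coefficient zero. By
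\eqref{eq:P2},
\begin{equation}\label{eq:reg}
\ell R(q,p)+q|a(p)-a(q)|+(1-p)|b(p)-b(q)|\le2L\gamma\delta.
\end{equation}
Thus $a,b,\phi$ are locally Lipschitz on $(0,1)$. Since $R\ge|d|-1$, we also have
$|d|\le1+2L\gamma/\ell$. Finally, $R\ge\delta$ when $\delta\le1/2$, so letting $q\uparrow p$ in
\eqref{eq:P2} gives
\begin{equation}\label{eq:sum}
L\big(a(p)+b(p)\big)\ge\ell\qquad\text{for }0<p<1.
\end{equation}
At $p=1/2$, this and \eqref{eq:P1} imply $\gamma\ge\ell/L$.

\begin{lemma}\label{lem:lower}
If $\gamma$ is achievable, even by randomized methods, there is a profile of value $\gamma$.
\end{lemma}

\begin{proof}
Fix $n$, and suppose that \eqref{eq:P1} and \eqref{eq:P2} have no solution on the grid
$\{p_0,\dots,p_n\}$. On the grid they are finitely many convex piecewise linear inequalities. By
Farkas' lemma there are $w_{jk},\kappa_k\ge0$ such that
\[
\sum_{j<k}w_{jk}(\ell R-\Psi)(p_j,p_k)
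+\sum_k\kappa_k\big(p_ka(p_k)+(1-p_k)b(p_k)-\gamma\min\{p_k,1-p_k\}\big)\ge2
\]
for all $a,b\ge0$ and all $\phi$. Scaling $(a,b)$ to infinity, and then to zero, shows that
\begin{align}
\sum_{j<k}w_{jk}\Psi(p_j,p_k)&\le\sum_k\kappa_k\big(p_ka(p_k)+(1-p_k)b(p_k)\big)
&&\text{for all }a,b\ge0,\label{eq:D1}\\
\ell\sum_{j<k}w_{jk}R(p_j,p_k)&\ge1+\gamma\sum_k\kappa_k\min\{p_k,1-p_k\}
&&\text{for all }\phi.\label{eq:D2}
\end{align}
There is slack $1$ in \eqref{eq:D2}. So if $K$ is small enough, both inequalities survive rounding
each $\kappa_k$ up to a positive multiple $Kn_k\binom nk$. Build the graph of
Section~\ref{sec:lattice} from these data.

We claim that each $x_t$ is resolved. We check Lemma~\ref{lem:ncc}(c) for the partition into
$\{x_t=0\}$ and $\{x_t=1\}$. Given $g\ge0$, let $a(p_k)$ be its mean over the $k$-sets containing
$t$, and let $b(p_k)$ be its mean over the other $k$-sets. Empty means are taken to be zero.

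Draw a nested pair $U'\subset U$ of sizes $j<k$ uniformly. The events $t\in U'$,
$t\in U\setminus U'$ and $t\notin U$ have probabilities $p_j$, $p_k-p_j$ and $1-p_k$. The pair
crosses the boundary exactly in the second event. Conditionally on each event, each of the two sets
is uniform among the sets of its size with the prescribed membership of $t$. By Jensen's inequality,
these pairs contribute at most $w_{jk}\Psi(p_j,p_k)$ to the left side of (c) minus its right side.

A leaf $v$ of $U$ contributes $Kg[v]+K|g[U]-g[v]|\ge Kg[U]$ to the right side of (c). Together the
leaves therefore contribute at least the right side of \eqref{eq:D1}. So \eqref{eq:D1} implies (c),
proving the claim.

By \eqref{eq:noise}, \eqref{eq:risk} and \eqref{eq:D2}, every possible output $\hat x$ on the labels
$y$ satisfies
\[
\ell\,\mathbb E\|\hat x-x_t\|_{\TV}\ge1+\gamma K\,\mathbb E\|y-x_t\|_{\M}.
\]
This persists after averaging over a random $\hat x$, and it contradicts \eqref{eq:goal}.

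Hence there is a solution on every grid. Normalize it by $a(0)=b(1)=\phi(0)=0$, and extend it to
$[0,1]$ through $p\mapsto\lfloor np\rfloor/n$. The bounds on $a$, $b$ and $d$ stated before the lemma
also hold on the grid, so these functions are bounded uniformly in $n$. By Tychonoff's theorem they
have a cluster point under pointwise convergence. Each constraint involves at most two points, and
is continuous in those points and in the function values. The cluster point is therefore a profile.
\end{proof}

\begin{lemma}\label{lem:upper}
If there is a profile of value $\gamma$, then Algorithm~\ref{alg} satisfies \eqref{eq:goal}.
\end{lemma}

\begin{proof}
\emph{Feasibility.} Fix binary labels and put $c=\gamma$. Let $\Pi$ be the polytope of families
$\pi$ consisting of distributions $\pi_i$ on $\{0,1\}$ and, for each edge, a coupling $\pi_{ij}$ of
$\pi_i$ and $\pi_j$. Fix $(z,g)$. By linear programming duality, the minimum of $\sum_i\nu_i$ under
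the first two groups of constraints in \eqref{eq:LP} equals $\max_{\pi\in\Pi}\Phi(z,g;\pi)$, where
\[
\Phi(z,g;\pi):=\sum_{\{i,j\}\in\E}W_{i,j}\,\mathbb E_{\pi_{ij}}\Theta_{ij}
+\sum_{i\in\V}\mathbb E_{\pi_i}\Theta_i.
\]
The function $\Phi$ is continuous, convex in $(z,g)$ and linear in $\pi$. By the minimax theorem,
\eqref{eq:LP} is feasible if for each $\pi$ some $(z,g)$ in a fixed compact box has $\Phi\le0$.

At a node with $\pi_i(1)=p$, take $z[i]=\phi(p)$, $g_i(1)=a(p)$ and $g_i(0)=b(p)$. These values are
bounded independently of $\pi$. The node terms are nonpositive by \eqref{eq:P1}, because
$\mathbb E_{\pi_i}|s-y[i]|\ge\min\{p,1-p\}$.

Consider an edge with $\pi_i(1)=p\ge q=\pi_j(1)$, and put $\beta:=\pi_{ij}(0,1)$. The outcomes
$(1,0)$, $(1,1)$, $(0,0)$ have probabilities $\delta+\beta$, $q-\beta$, $1-p-\beta$. Hence
\[
\mathbb E_{\pi_{ij}}\Theta_{ij}\le(\ell R-\Psi)(q,p)
+\beta\Big[\ell\big(|1-d|+|1+d|-2|d|\big)-L\big(a(p)+b(p)+a(q)+b(q)\big)\Big].
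\]
The first term vanishes if $p=q$, and is nonpositive by \eqref{eq:P2} otherwise. If $\beta>0$, then
$p,q\in(0,1)$, and the bracket is at most $2\ell-2\ell=0$ by \eqref{eq:sum}. So the minimum in
\eqref{eq:LP} satisfies $c\le\gamma$.

\emph{Binary signals.} Take an optimal solution, and let $x$ be binary and resolved. Sum the
constraints \eqref{eq:LP} with $s=x[i]$ and $t=x[j]$. Writing $g[i]:=g_i(x[i])$, and $\F$ for the
partition by the values of $x$, we obtain
\[
\ell\|z-x\|_{\TV}+\Big[K\|g\|_{\M}+\|g\|_{\inn}-L\sum_{\{i,j\}\in\bd}W_{i,j}(g[i]+g[j])\Big]
\le cK\|y-x\|_{\M}.
\]
The bracket is nonnegative by Lemma~\ref{lem:ncc}. Thus
$\ell\|z-x\|_{\TV}\le\gamma K\|y-x\|_{\M}$.

\emph{Real signals.} Put $x^\tau:=\mathbf 1\{x>\tau\}$ and $y^\tau:=\mathbf 1\{y>\tau\}$. Each
$x^\tau$ is resolved. Let $z^\tau:=z_k$ for $\tau_k\le\tau<\tau_{k+1}$, let $z^\tau:=1$ for
$\tau<\tau_1$, and let $z^\tau:=0$ for $\tau\ge\tau_S$. Then
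\[
\ell\|z^\tau-x^\tau\|_{\TV}\le\gamma K\|y^\tau-x^\tau\|_{\M}\qquad\text{for all }\tau.
\]
For $\tau_1\le\tau<\tau_S$ this is the binary case. For the other $\tau$ it follows from
Lemma~\ref{lem:ncc}(b), applied to $z^\tau-x^\tau$, and $\gamma\ge\ell/L$. Now integrate over $\tau$,
using $\hat x-x=\int(z^\tau-x^\tau)\,d\tau$ and
$\int\|y^\tau-x^\tau\|_{\M}\,d\tau=\|\varepsilon\|_{\M}$.
\end{proof}

By Lemmas~\ref{lem:lower} and~\ref{lem:upper}, the achievable constants are exactly the values of
profiles, and Algorithm~\ref{alg} achieves each of them. Since the algorithm does not depend on
$\gamma$, it also achieves their infimum. This proves Theorem~\ref{thm:exact}.

\subsection{Proof of Theorem \ref{thm:value}: Lower Bounds}

For functions $a,b,\phi$, define
\[
f(p):=p\,a(p)-(1-p)\,b(p),\qquad J(q,p):=\delta\big(a(p)+b(q)+2d-1\big)-d.
\]
We have $R\ge\delta+d(1-2\delta)$, with equality if $0\le d\le1$. We also have
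$\Psi\le\ell\delta(a(p)+b(q))+f(p)-f(q)$, with equality if $a$ is nonincreasing and $b$ is
nondecreasing. So \eqref{eq:P2} implies
\begin{equation}\label{eq:J}
\ell J(q,p)+f(p)-f(q)\ge0,
\end{equation}
and the two are equivalent when both equality conditions hold.

Take a profile of value $\gamma$. The constraints are convex, and they are invariant under replacing
$(a(p),b(p),\phi(p))$ by $(b(1-p),a(1-p),1-\phi(1-p))$. After averaging, we may assume that
$a(p)=b(1-p)$ and $\phi(p)=1-\phi(1-p)$. For $0<q<1/2$, put
\begin{equation}\label{eq:rD}
r:=1-2q,\qquad D:=1-2\phi(q).
\end{equation}
We use \eqref{eq:J} in the limit $p\downarrow q$, which exists after division by $\delta$ for almost
every $q$, and at $p=1-q$. With all functions evaluated at $q$, this gives
\begin{align}
\ell(a+b)+(f+\ell D/2)'&\ge\ell,\label{eq:short}\\
2\ell rb+\ell(1-4q)D-2f&\ge\ell r.\label{eq:long}
\end{align}
In the Boolean lattice, these two constraints correspond to edges between sets of adjacent sizes
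and edges between sets of complementary sizes.

Let $m(q):=q(L+3-4q)\rho(q)/\ell$. By \eqref{eq:rho}, $m(0+)=0$ and $m'=(1-4q)\rho$. Multiply
\eqref{eq:short} by $2m$ and \eqref{eq:long} by $\rho$, add, and integrate over $(0,1/2)$. The
function $f+\ell D/2$ is bounded, locally Lipschitz and zero at $1/2$. Integration by parts
therefore produces no boundary terms, and the terms containing $D$ cancel. What remains is
\[
2\int_0^{1/2}\rho\,\big[q(L+3-4q)(a+b)+\ell rb-2rf\big]\,dq
\ge\int_0^{1/2}\rho\,\big[\ell+8q(1-q)\big]\,dq.
\]
The bracket on the left equals $(L+1)(qa+(1-q)b)$, which is at most $(L+1)\gamma q$ by
\eqref{eq:P1}. Hence $\gamma(L)\ge\underline\gamma(L)$.

As $L\to\infty$, the function $\rho(q)/(L+3)^{\theta(L+2)-1}$ tends to $e^{-4q}$. For $L\ge5$ it is
at most $q^{-1/2}$. By dominated convergence,
\begin{equation}\label{eq:liminf}
\lim_{L\to\infty}\underline\gamma(L)
=\frac{\int_0^{1/2}e^{-4q}\,dq}{2\int_0^{1/2}qe^{-4q}\,dq}=\gamma_\infty.
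\end{equation}

To show that $\underline\gamma(L)>\gamma_1$, let $H(q):=\gamma_1\ln(1+r)-r$. Then $H(1/2)=0$ and
$H'(q)=2-\gamma_1/(1-q)$. Substitution gives
\begin{equation}\label{eq:chi}
\rho\,\big[\ell+8q(1-q)-2(L+1)\gamma_1q\big]=\ell\,(mH)'+\ell\gamma_1\rho\,\frac{\chi(r)}{1+r},
\end{equation}
where
\[
\chi(r):=r^2(1+r)\ln2-r(1-r)-(2r-1)(1+r)\ln(1+r).
\]
Both $\chi$ and $\chi'$ vanish at $0$ and at $1$, and
$\chi^{(4)}(r)=4(1+r)^{-2}+6(1+r)^{-3}>0$. The remainder formula for Hermite interpolation gives,
for $0<r<1$ and some $\xi\in(0,1)$,
\[
\chi(r)=\chi^{(4)}(\xi)\,r^2(1-r)^2/24>0.
\]
Since $(mH)'$ integrates to zero, the left side of \eqref{eq:chi} has a positive integral. This
says that $\underline\gamma(L)>\gamma_1$.

\subsection{Proof of Theorem \ref{thm:value}: Upper Bounds}

We construct three profiles. The first two start from
\begin{equation}\label{eq:ab}
a(p)=\frac\gamma2\,\frac{1-p}{\max\{p,1-p\}},\qquad b(p)=\frac\gamma2\,\frac p{\max\{p,1-p\}}.
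\end{equation}
Here $a$ is nonincreasing, $b$ is nondecreasing, $f=0$, and \eqref{eq:P1} holds with equality.

\paragraph{All $L$.} Take $\gamma=3$ and $\phi=1/2+(b-a)/3$, which increases from $0$ to $1$. By
\eqref{eq:J}, it suffices to check that $J\ge0$. Put $s=1/\max\{p,1-p\}$ and $t=1/\max\{q,1-q\}$,
so that $s,t\in[1,2]$.

If $q<p\le1/2$, then $a(p)+b(q)=3t/2$ and $d=(s-t)/2=\delta st/2$. Hence
$J=\delta(s-1)(2-t)/2\ge0$. The case $1/2\le q<p$ is symmetric. If $q\le1/2\le p$, then
$d=2-(s+t)/2$, $a(p)+b(q)=3(1-d)$ and $\delta=1/s+1/t-1$. Hence $J=(s-t)^2/(2st)\ge0$. This proves
$\gamma(L)\le3$.

\medskip
The two limits require a finer relation between $a$, $b$ and $\phi$. Let $h$ be continuous on
$[0,1]$ and symmetric about $1/2$. For $0<s\le1/2$, put
\[
\bar h(s):=\frac1s\int_{1/2}^{1/2+s}h,\qquad \omega(s):=\bar h(s)-h(1/2+s),\qquad
u(1/2\pm s):=\pm\frac{\omega(s)}2,
\]
and extend these functions continuously to $s=0$.

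\begin{lemma}\label{lem:trap}
Suppose that $\omega$ is nondecreasing and that
\begin{equation}\label{eq:link}
a+b=h,\qquad 2\phi-1=u+(b-a)/2.
\end{equation}
Then $J(q,p)\ge\int_q^p(h-1)-d$ for all $q<p$.
\end{lemma}

\begin{proof}
By \eqref{eq:link}, $a(p)+b(q)+2d=u(p)-u(q)+(h(p)+h(q))/2$. So we must show that
\[
\Delta:=u(p)-u(q)+\frac{h(p)+h(q)}2-\frac1\delta\int_q^ph\;\ge\;0.
\]
Since $-s\bar h'(s)=\omega(s)\ge\omega(0)=0$, the function $\bar h$ is nonincreasing. If
$p=1/2+s$ and $q=1/2-t$ with $s,t\ge0$, then
\[
\Delta=\frac{\bar h(s)+\bar h(t)}2-\frac{s\bar h(s)+t\bar h(t)}{s+t}
=\frac{(s-t)(\bar h(t)-\bar h(s))}{2(s+t)}\ge0.
\]
If $p=1/2+s$ and $q=1/2+t$ with $0<t<s$, then
\[
\Delta=\frac{s+t}{2(s-t)}\big(\bar h(t)-\bar h(s)\big)-\omega(t).
\]
This is nonnegative because $\bar h(t)-\bar h(s)=\int_t^s\omega(v)\,dv/v\ge\omega(t)\ln(s/t)$ and
$\ln(s/t)\ge2(s-t)/(s+t)$. The remaining case is symmetric.
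\end{proof}

\paragraph{The limit $L\to1$.} Take \eqref{eq:ab} with $\gamma=\gamma_1$, and define $h$ and $\phi$
by \eqref{eq:link}. Then $h(1/2+s)=\gamma_1/(1+2s)$, $\int_0^1h=2$, and
\[
\omega(s)=\gamma_1\Big(\frac{\ln(1+2s)}{2s}-\frac1{1+2s}\Big).
\]
The derivative of $\omega$ has the sign of $v+v^2+\ln(1-v)$, where $v=2s/(1+2s)\le1/2$. This is
nonnegative, so Lemma~\ref{lem:trap} applies. Both $u$ and $b-a$ are nondecreasing, and
$u(1)=1-\gamma_1/4$. Hence $\phi$ is nondecreasing with $\phi(0)=0$ and $\phi(1)=1$.

Let $F(p):=\phi(p)-\int_0^p(h-1)$. Then $F(0)=F(1)=0$ and $J(q,p)\ge F(q)-F(p)$. The function $F$ is
continuous, and is analytic on each of $[0,1/2]$ and $[1/2,1]$. So $\psi(p):=F(p)/(p(1-p))$ extends
to a Lipschitz function on $[0,1]$. Let $C$ be the sum of $\max|\psi|$ and its Lipschitz constant,
which does not depend on $L$. Replace $a$ and $b$ by
\[
a(p)+\ell(1-p)\big(C+\psi(p)\big)\qquad\text{and}\qquad b(p)+\ell Cp.
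\]
The first function is still nonincreasing and the second is still nondecreasing. Neither has
decreased, so $J$ has not decreased. The new $f$ equals $\ell F$. Thus \eqref{eq:J} holds, and with
it \eqref{eq:P2}. Condition \eqref{eq:P1} holds with $\gamma=\gamma_1+3C\ell$. Therefore
$\gamma_1<\gamma(L)\le\gamma_1+3C(L-1)$, which gives the first limit.

\paragraph{The limit $L\to\infty$.} Let $c_0:=1/(e^2-3)=0.2278\ldots$, so that
$\gamma_\infty=2+4c_0$. On $[0,1/2]$, put
\[
\phi(q):=c_0\,\frac{e^{4q}-1-4q}{4q}=c_0\sum_{k\ge1}\frac{(4q)^k}{(k+1)!}.
\]
Then $\phi(0)=0$, $\phi(1/2)=1/2$, and
\begin{equation}\label{eq:ode}
q\phi'+(1-4q)\phi=4c_0q.
\end{equation}
Extend $\phi$ by $\phi(1-q)=1-\phi(q)$, put $h:=1+\phi'$, and define $a$ and $b$ by
\eqref{eq:link}. They satisfy $a(p)=b(1-p)$. They are continuous, and analytic on each of $[0,1/2]$
and $[1/2,1]$, so they have a Lipschitz constant $C'$.

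We first check that $\omega$ is nondecreasing. With $q=1/2-s$, we have
$\omega(s)=(1/2-\phi(q))/s-\phi'(q)$. Hence $s^2\omega'(s)=T(q)$, where
\[
T(q):=\phi(q)+s\phi'(q)+s^2\phi''(q)-\tfrac12,\qquad T'(q)=s\big(s\phi'''(q)-\phi''(q)\big).
\]
Write $\phi''=\sum_{k\ge0}\alpha_kq^k$, with $\alpha_k=c_04^{k+2}/(k!\,(k+3))$. Then
\[
s\phi'''-\phi''=\sum_{k\ge0}(k+1)\alpha_k\Big(\frac{2(k+3)}{(k+1)(k+4)}-1\Big)q^k.
\]
All coefficients with $k\ge1$ are negative, so this function is decreasing. Thus $T'$ can change
sign only from positive to negative, and $T$ attains its minimum at an endpoint. Since
$T(0)=7c_0/3-1/2>0$ and $T(1/2)=0$, we get $T\ge0$. Lemma~\ref{lem:trap} now gives $J\ge0$. As
$0\le d\le1$, this means that
\begin{equation}\label{eq:Rinf}
R(q,p)\le\delta\big(a(p)+b(q)\big).
\end{equation}

Next let $q<1/2$, and use the notation \eqref{eq:rD}. Solving \eqref{eq:link} gives
$b=1/2-D+D/(2r)$. By \eqref{eq:ode},
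\[
qa+(1-q)b=qh+rb=2q+q\phi'+(1-4q)\phi=\gamma_\infty q.
\]
By symmetry and continuity, \eqref{eq:P1} holds with $\gamma=\gamma_\infty$, and
$h(1/2)=\gamma_\infty$. The last display also yields
\[
b(q)=q\,\frac{h(1/2)-h(q)}r\ge q\,\frac{\phi''(0)}2=\frac{8c_0}3\,q\ge\frac q2.
\]
Convexity of $\phi$ on $[0,1/2]$ gives $\phi'\ge2\phi=1-D$ and $D/r\le\phi'(1/2)=\gamma_\infty-1<2$.
Therefore $a=1/2+\phi'+D-D/(2r)\ge1/2$ on this interval. By symmetry, $b(p)\ge p/2$ and
$a(p)\ge(1-p)/2$ on all of $[0,1]$.

Consequently, the two terms subtracted in $\Psi$ sum to at most
$C'\delta(q+1-p)\le2C'\delta(a(p)+b(q))$. For $L>2C'$, \eqref{eq:Rinf} then gives
$\Psi\ge(L-2C')R$. Multiplying $a$ and $b$ by $\ell/(L-2C')$ produces a profile, so
\[
\gamma(L)\le\gamma_\infty\,\frac{L-1}{L-2C'}.
\]
Together with \eqref{eq:liminf}, this completes the proof of Theorem~\ref{thm:value}.

\subsection{Proof of Theorem \ref{thm:lasso}}

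The instances were given in Section~\ref{sec:chain}. For \eqref{eq:lassobound} we refine the
argument of \cite[Lemma~7]{JTM}. Put $z:=\hat x-x$, $\sigma:=\|z\|_{\M}-\|\varepsilon\|_{\M}$ and
$B:=(\|\varepsilon\|_{\M}-|\sigma|)/\lambda$. Compare the objective \eqref{eq:lasso} at $\hat x$ and
at $x$. Since $\|\hat x-y\|_{\M}\ge|\sigma|$, the triangle inequality gives
$\|z\|_{\inn}\le\|z\|_{\bd}+B$. Lemma~\ref{lem:ncc}(b) then yields
$\ell\|z\|_{\bd}\le K\|z\|_{\M}+B$. Combining the two,
\[
\ell\|z\|_{\TV}\le2K\|z\|_{\M}+(L+1)B
=\Big(2K+\frac{L+1}\lambda\Big)\|\varepsilon\|_{\M}+2K\sigma-\frac{L+1}\lambda|\sigma|.
\]
The last two terms have a nonpositive sum when $\lambda\le(L+1)/(2K)$.

\section{Conclusions}

Under the flow condition of \cite{JTM}, the best possible noise amplification factor is
$\gamma(L)K/(L-1)$. Weighted Boolean lattices show that it cannot be lowered, and
Algorithm~\ref{alg} attains it. The factor $4K/(L-1)$ of optimally tuned nLasso can therefore always
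be reduced by at least $25\%$. No change of loss, penalty or algorithm can reduce it by $28\%$.

We have evaluated $\gamma(L)$ in closed form only in the two limits. For a fixed $L$, it is given
exactly by Theorem~\ref{thm:exact} and to within $4\%$ by \eqref{eq:value}. Our extremal graphs are
large and have high degrees, and it remains open whether a smaller constant is achievable on trees
or grids.

\begin{thebibliography}{99}\small
\bibitem{JTM} A. Jung, N. Tran Quang and A. Mara. When is network Lasso accurate?
arXiv:1704.02107, 2017.
\bibitem{Hallac} D. Hallac, J. Leskovec and S. Boyd. Network Lasso: clustering and optimization in
large graphs. In \emph{Proc. KDD}, 2015.
\bibitem{MJ} A. Mara and A. Jung. Recovery conditions and sampling strategies for network Lasso.
arXiv:1709.01402, 2017.
\bibitem{TBJ} N. Tran, S. Basirian and A. Jung. When is network Lasso accurate: the vector case.
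arXiv:1710.03942, 2017.
\bibitem{JT} A. Jung and N. Tran. Localized linear regression in networked data.
arXiv:1903.11178, 2019.
\bibitem{JH} A. Jung and M. Hulsebos. The network nullspace property for compressed sensing of big
data over networks. arXiv:1705.04379, 2017.
\bibitem{JHM} A. Jung, A. O. Hero III, A. Mara, S. Jahromi, A. Heimowitz and Y. C. Eldar.
Semi-supervised learning in network-structured data via total variation minimization.
arXiv:1901.09838, 2019.
\bibitem{JV} A. Jung and N. Vesselinova. Analysis of network Lasso for semi-supervised regression.
arXiv:1808.07249, 2018.
\bibitem{HR} J.-C. H\"utter and P. Rigollet. Optimal rates for total variation denoising.
arXiv:1603.09388, 2016.
\bibitem{FLV} S. Foucart, C. Liao and N. Veldt. On the optimal recovery of graph signals.
arXiv:2304.00474, 2023.
\bibitem{CE} T. F. Chan and S. Esedo\=glu. Aspects of total variation regularized $L^1$ function
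approximation. \emph{SIAM J. Appl. Math.}, 65, 2005.
\bibitem{WJ} M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and
variational inference. \emph{Found. Trends Mach. Learn.}, 1, 2008.
\bibitem{Werner} T. Werner. A linear programming approach to max-sum problem: a review.
\emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 29, 2007.
\bibitem{Rag} P. Raghavendra. Optimal algorithms and inapproximability results for every CSP?
In \emph{Proc. STOC}, 2008.
\bibitem{MNRS} R. Manokaran, J. Naor, P. Raghavendra and R. Schwartz. SDP gaps and UGC hardness for
multiway cut, 0-extension, and metric labeling. In \emph{Proc. STOC}, 2008.
\bibitem{MR} C. A. Micchelli and T. J. Rivlin. A survey of optimal recovery. In \emph{Optimal
Estimation in Approximation Theory}. Plenum, 1977.
\bibitem{Gale} D. Gale. A theorem on flows in networks. \emph{Pacific J. Math.}, 7, 1957.
\end{thebibliography}

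\end{document}
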